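# The Cost of Minimizing a Pseudo-$P$-Convex Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pseudo-$P$-convex function has the local-global property on every product of convex sets. We show that this does not make it easy to minimize when it is known only through its values and derivatives at chosen points. Suppose that the function is smooth and that its derivatives of orders $1,\dots,k$ are bounded by one. On a product of three $n$-dimensional cubes, every randomized algorithm needs, in the worst case, at least $\lfloor 2^n/3\rfloor$ evaluations to reach an accuracy of order $n^{-k}$. For a fixed number $p\ge2$ of scalar blocks, the worst-case number of evaluations has exact order $\varepsilon^{-(p-1)/k}$. The complexity for two blocks of large dimension is left open.

## 1. INTRODUCTION

Let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_p$ be a product of convex bodies, and write its points in blocks, $u=(u_1,\dots,u_p)$. A differentiable function $f$ is *pseudo-$P$-convex* on $\mathcal C$ if, for all $u,u'\in\mathcal C$,

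$$(u_j'-u_j)^T\nabla_jf(u)\ge0\quad(j=1,\dots,p)\qquad\text{imply}\qquad f(u')\ge f(u).\tag{1.1}$$

For $p=1$ this is pseudoconvexity. The notion is due to Hackman and Passy [7]. First, Hackman, and Passy [4] characterized the quadratic forms that satisfy (1.1) with two blocks; see also [5]. Their motivation was algorithmic: under (1.1), a method that finds a local minimum has found a global one. It is therefore natural to ask what such a minimum costs.

For one block the answer is classical. Every gradient of a pseudoconvex function gives a cutting plane. The method of centers of gravity [8, 11] consequently minimizes a $1$-Lipschitz pseudoconvex function of $n$ variables, on a set of diameter one, with $O(n\log(1/\varepsilon))$ evaluations. Nesterov's normalized gradient method [10] needs $O(\varepsilon^{-2})$ evaluations in any dimension. Neither bound depends on how flat the function is.

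One might expect a similar result for any fixed $p$. If all blocks but one are minimized out exactly, then by (1.1) the remaining partial gradient gives a cutting plane. Nesting $p$ cutting plane methods thus suggests a cost of about $(n\log(1/\varepsilon))^p$. Recursion over slices does give polynomial algorithms, in fixed dimension, for the related problem of contraction maps [3].

We prove that this expectation is false. Let $\mathcal F_k(\mathcal C)$, $k\ge1$, consist of the $C^\infty$ functions that satisfy (1.1) and whose derivatives of orders $1,\dots,k$ have Euclidean operator norm at most one on $\mathcal C$. An *evaluation* at $u\in\mathcal C$ returns the exact value of $f$ and its derivatives of all orders at $u$. Let $N_k(\mathcal C,\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds, for every $f\in\mathcal F_k(\mathcal C)$ and with probability at least $2/3$, a point where $f\le\min_{\mathcal C}f+\varepsilon$. Computation between evaluations is free.

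Our main result is that three blocks already produce the curse of dimensionality. There is a constant $c_k>0$ such that

$$N_k\big([-1,1]^n\times[-1,1]^n\times[-1,1]^n,\ c_k(16n)^{-k}\big)\ \ge\ \lfloor 2^n/3\rfloor .\tag{1.2}$$

A grid search that ignores (1.1) uses $2^{O(n\log n)}$ evaluations at this accuracy. We also show that, for three blocks on suitable fixed domains, the exponent of $1/\varepsilon$ grows at least like $n/\log n$. Finally, for a fixed number $p\ge2$ of scalar blocks we determine the exact order:

$$N_k([0,1]^p,\varepsilon)=\Theta\big(\varepsilon^{-(p-1)/k}\big).\tag{1.3}$$

Without any convexity assumption the order is $\varepsilon^{-p/k}$ [9]. For scalar blocks, then, pseudo-$P$-convexity is worth exactly one variable. In particular, even the two-block functions of [4] admit no bound polynomial in $\log(1/\varepsilon)$.

Hardness results for other classes with benign or nondegenerate landscapes appear in [6, 12]. We know of no earlier lower bound that separates (1.1) from pseudoconvexity. Two devices used below are standard: hiding a number in nested intervals, and hiding a bump in one of many disjoint regions (Nemirovsky and Yudin [9]; see also [1]). The new ingredient is a three-block function whose gradients are compatible with exponentially many positions of the minimum at once.

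Section 2 contains the two standard devices. The three-block functions are constructed in Section 3, and the resulting lower bounds are derived in Section 4. Section 5 treats scalar blocks.

## 2. MATHEMATICAL PRELIMINARIES

We fix three $C^\infty$ functions on $\mathbf R$.

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and has support in $(-1,1)$.
- $G$ is nondecreasing, $G(0)=-1$, and $G=0$ on $[1,\infty)$.
- $\theta$ is convex, $\theta=0$ on $(-\infty,1]$, $\theta'>0$ on $(1,\infty)$, and $\theta(t)=t-2$ for $t\ge3$.

The function $M(a,b)=a+\theta(b-a)$ is a smooth substitute for the maximum. It is convex and nondecreasing in each argument, and

$$M(a,b)\ge\max\{a,b-2\},\qquad M(a,b)=\begin{cases}a&\text{if } b\le a+1,\\ b-2&\text{if } b\ge a+3.\end{cases}\tag{2.1}$$

The first lemma says that the zero of a smooth increasing function cannot be located exactly.

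**LEMMA 1.** *Given positive integers $T,B,k$, there are a number $\delta\in(0,1)$ and a finite family $\Psi$ of $C^\infty$ functions on $\mathbf R$ with the following properties.*

(i) *For $\psi\in\Psi$, the function $\psi(t)-t$ vanishes for $|t|\ge\frac12$. This function and its derivatives up to order $\max\{k,2\}$ are bounded by $\frac14$.*

(ii) *Let $\psi$ be uniformly distributed on $\Psi$. Suppose that a deterministic procedure names $B$ real numbers in each of $T$ rounds, and after each round learns the values and all derivatives of $\psi$ at these numbers. The probability that it names a number $t$ with $|\psi(t)|\le\delta$ is at most $\frac16$.*

*Proof.* Put $K=6TB$ and $w_1=\frac12$. For $r=1,\dots,T$, choose $a_r\in(0,w_r/4]$ so small that $a_r\chi(t/w_r)$ and its derivatives up to order $\max\{k,2\}$ are bounded by $1/(4T)$. Then put $w_{r+1}=a_r/(3K)$.

Let $\xi_r$ be independent and uniform on $\{ja_r/K:1\le j\le K\}$. Define $\omega_0=0$, $\omega_r=\xi_1+\dots+\xi_r$, and

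$$I_r=[\omega_{r-1}-w_r,\ \omega_{r-1}+w_r],\qquad \psi(t)=t-\sum_{r=1}^T\xi_r\,\chi\Big(\frac{t-\omega_{r-1}}{w_r}\Big).$$

Property (i) holds, so $\psi$ is increasing. Since $I_{r+1}$ lies in the middle half of $I_r$, we have $\psi(t)=t-\omega_T$ on $I_{T+1}$. With $\delta=w_{T+1}$, the set $\{|\psi|\le\delta\}$ is therefore $I_{T+1}$.

Call round $r$ *lucky* if it names a number in $I_{r+1}$. Outside $I_{r+1}$ the function $\psi$ depends only on $\xi_1,\dots,\xi_r$. Hence $\xi_1,\dots,\xi_{r-1}$ determine whether a round before $r$ was lucky and, if none was, the numbers named in round $r$. Given these variables, the $K$ possible intervals $I_{r+1}$ are disjoint. So round $r$ is the first lucky round with probability at most $B/K$. Summing over $r$ proves (ii). ■

By (i), $(\psi^2)''=2\psi'^2+2\psi\psi''>0$. Writing $t_+=\max\{t,0\}$, it follows that

$$(\psi)_+^2\ \text{ and }\ (-\psi)_+^2\ \text{ are convex.}\tag{2.2}$$

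**LEMMA 2.** *Let $U_1,\dots,U_J$, $J\ge3$, be disjoint subsets of $\mathcal C$, and let $h_1,\dots,h_B$ be affine functions. Take $\Psi$ and $\delta$ from Lemma 1 with $T=\lfloor J/3\rfloor$. Suppose that for $\psi\in\Psi$ and $1\le\sigma\le J$ there are smooth functions $f_\psi$ and functions $f_{\psi,\sigma}\in\mathcal F_k(\mathcal C)$ such that:*

(i) *the evaluation of $f_\psi$ at $u$ is determined by $u$ and by the values and derivatives of $\psi$ at $h_1(u),\dots,h_B(u)$;*

(ii) *if $u\notin U_\sigma$ and $|\psi(h_i(u))|>\delta$ for all $i$, then $f_{\psi,\sigma}$ and $f_\psi$ have the same evaluation at $u$;*

(iii) *every $\varepsilon$-minimizer of $f_{\psi,\sigma}$ lies in $U_\sigma$.*

*Then $N_k(\mathcal C,\varepsilon)\ge\lfloor J/3\rfloor$.*

*Proof.* Take an algorithm with at most $T-1$ evaluations, fix its random choices, and count its output as one more query. Choose $\psi$ and $\sigma$ independently and uniformly, and run the algorithm on $f_\psi$.

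By (i) and Lemma 1, some query has $|\psi(h_i(u))|\le\delta$ for some $i$ with probability at most $\frac16$. The run does not depend on $\sigma$, so some query lies in $U_\sigma$ with probability at most $T/J\le\frac13$. If neither event occurs, the run on $f_{\psi,\sigma}$ is identical by (ii), and it fails by (iii). The average probability of success is thus at most $\frac12$. ■

## 3. PSEUDO-$P$-CONVEX FUNCTIONS OF THREE BLOCKS

Let $X\subset\mathbf R^n$ be a convex body. We work on $X^3$ and write $u=(x,y,z)$. A *word* is a finite string of signs $+,-$.

**DEFINITION 1.** A *wall tree* in $X$, of depth $L$ and radius $\rho$, is a family of affine functions $s_v$, indexed by the words $v$ of length at most $L$, such that on $X$:

(W1) $s_\emptyset>1$, and each of $s_{v+}(x)\ge-1$ and $s_{v-}(x)\ge-1$ implies $s_v(x)>1$;

(W2) $s_{v+}(x)$ and $s_{v-}(x)$ are never both at least $-1$;

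(W3) for each word $\sigma$ of length $L$, $s_\sigma>1$ on a closed ball in $X$ with center $c_\sigma$ and radius $2\rho$.

The hyperplanes $s_v=0$ divide $X$ into cells arranged as a binary tree. Each inner cell is a junction of three branches. A product of three half-spaces can exclude a different branch in each block, and it then misses all the points $(c_\sigma,c_\sigma,c_\sigma)$. This is why gradients need not reveal which branch contains the minimum.

Call the words of length $L$ *leaves*, and adjoin one extra element $*$. Let $H_v$ be the set of leaves that begin with $v$. A bar denotes the complement in the set of all leaves together with $*$. The sets $H_v$ and $\bar H_v$ are called *sides*. Any two sides are nested, are disjoint, or have disjoint complements. A side with more than one element is the disjoint union of two *parts*,

$$H_v=H_{v+}\cup H_{v-},\qquad \bar H_{v\pm}=\bar H_v\cup H_{v\mp},\tag{3.1}$$

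and every side properly contained in it is contained in one of these parts.

Let $\Psi$ and $\delta$ be as in Lemma 1, and let $\psi\in\Psi$. Put $\psi_A=\psi\circ s_v$ if $A=H_v$, and $\psi_A=-\psi\circ s_v$ if $A=\bar H_v$. Define

$$\hat A=\{x\in X:\psi_A(x)>0\},\qquad r_A=\theta\big(9(\psi_A)_+^2/\delta^2\big).$$

By (W1) and (W2), $\hat A\subset\hat B$ when $A$ is a part of $B$, and hence whenever $A\subset B$. In particular, disjoint sides have disjoint sets $\hat A$. The function $r_A$ is smooth and, by (2.2), convex. It vanishes on $X\setminus\hat A$ and is at least $7$ where $\psi_A>\delta$.

Choose one constant $W$ with $W\ge5+(\operatorname{diam}X)^2+\max_Xr_A$ for all $A$ and all $\psi\in\Psi$. Put $P_A=r_A$ if $A$ has one element, and

$$P_A=M\big(r_A,\ W(P_{A'}+P_{A''})\big)\tag{3.2}$$

if $A$ has parts $A',A''$. We say that $x\in X$ *lies in* $A$ if $P_A(x)>1$.

**LEMMA 3.** *Each $P_A$ is smooth and convex on $\mathbf R^n$, satisfies $P_A\ge r_A\ge0$, and vanishes on $X\setminus\hat A$. Thus no point lies in two disjoint sides. If $x$ lies in $A$ and $A\subsetneq B$, then $P_B(x)>3$ and $\nabla P_B(x)$ is a positive multiple of $\nabla P_A(x)$.*

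*Proof.* The first assertions follow by induction from (2.1) and the convexity and monotonicity of $M$.

For the last assertion it suffices to treat a side $B$ with parts $A$ and $A'$. We have $P_{A'}(x)=0$, and so $\nabla P_{A'}(x)=0$, because $P_{A'}\ge0$ on $\mathbf R^n$. Moreover $WP_A(x)>r_B(x)+5$. Hence $P_B=W(P_A+P_{A'})-2$ near $x$, which proves both claims. ■

Let $F$ be the sum of the following *terms*.

- *$y$-terms:* $\theta(P_A(x))\,\theta(P_{\bar A}(y))$, where $A=H_w$ or $A=\bar H_w$, and the word $w$ ends in $+$.
- *$z$-terms:* $\theta(P_A(x))\,\theta(P_{\bar A}(z))$, where $A=H_w$ or $A=\bar H_w$, and the word $w$ ends in $-$.
- *Cell terms:* for each word $v$ of length less than $L$,
$$C_v=\theta\big(P_{H_v}(x)-2\big)\,\theta\big(P_{\bar H_{v+}}(y)-2\big)\,\theta\big(P_{\bar H_{v-}}(z)-2\big).$$
- *Leaf terms:* $\theta(P_{H_\ell}(x))$, for each leaf $\ell$.

For a leaf $\sigma$, let $F_\sigma$ be the same sum without the leaf term of $\sigma$.

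If a term is positive at $u$, then each block that occurs in it lies in the corresponding side. We say that several such terms *agree in $y$* if the gradients $\nabla P_B(y)$ of their $y$-sides $B$ are positive multiples of one another. Terms that do not contain $y$ impose no condition. Agreement in $x$ and in $z$ is defined likewise. By Lemma 3, nested sides always give agreement.

**LEMMA 4.** *At each $u\in X^3$, the positive terms of $F_\sigma$ agree in at least two of the three blocks. If $F_\sigma(u)\le1$, they agree in $y$ and in $z$. If in addition $|x-c_\sigma|\le2\rho$, then all their $y$-sides and $z$-sides are contained in $\bar H_\sigma$.*

*Proof.* Take two positive $y$-terms, with $x$-sides $A$ and $A'$. These sides are not disjoint, since $x$ lies in both. Their complements are not disjoint, since $y$ lies in both. So they are nested. Thus the positive $y$-terms agree in $x$ and $y$. Similarly, the positive $z$-terms agree in $x$ and $z$.

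If no cell term is positive, all positive terms therefore agree in $y$ and $z$. Otherwise let $v$ be the shortest word with $C_v(u)>0$. Any other word with a positive cell term begins with $v$. There are two cases.

(a) *Both $P_{H_{v+}}(x)$ and $P_{H_{v-}}(x)$ are at most $3$.* By Lemma 3, $C_v$ is the only positive cell term. Consider a positive $y$-term with sides $A,\bar A$, and suppose that $\bar A$ and $\bar H_{v+}$ are not nested. Since $y$ lies in both, their complements are disjoint and $A\subsetneq\bar H_{v+}$. By (3.1), $A\subset\bar H_v$ or $A\subset H_{v-}$. The first is impossible, because $x$ lies in $A$ and in $H_v$. In the second case Lemma 3 forces $A=H_{v-}$, but this side does not occur in a $y$-term.

Hence the positive $y$-terms agree with $C_v$ in $y$. By symmetry, the positive $z$-terms agree with $C_v$ in $z$. So all positive terms agree in $y$ and $z$.

(b) *One of the two numbers exceeds $3$.* By symmetry, assume $P_{H_{v+}}(x)>3$. Since also $P_{\bar H_{v+}}(y)>3$, the $y$-term with sides $H_{v+},\bar H_{v+}$ exceeds $1$. In particular $F_\sigma(u)>1$.

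If $C_w(u)>0$ and $w\ne v$, then $w$ begins with $v+$, so that $H_w\subset H_{v+}$ and $\bar H_{v+}\subset\bar H_{w+}$. A positive leaf term has $H_\ell\subset H_{v+}$. Consequently all positive terms other than the $z$-terms agree in $x$ and $y$.

If no $z$-term is positive, or if some positive $z$-term agrees in $x$ with some positive cell term, then all positive terms agree in $x$ and $y$. In the remaining situation take any positive $z$-term, with sides $A,\bar A$, and any positive $C_w$. The sides $A$ and $H_w$ are neither nested nor disjoint, so $\bar A\subset H_w$. If $\bar A$ and $\bar H_{w-}$ were not nested, we would likewise get $H_{w-}\subset\bar A$. Then $\bar A=H_w$ or $\bar A=H_{w-}$, so that $x$ or $z$ would lie in two complementary sides. Hence $\bar A$ and $\bar H_{w-}$ are nested, and all positive terms agree in $y$ and $z$.

This proves the first two assertions. For the third, (W3) gives $P_{H_\sigma}(x)\ge7$. A positive cell term would then put us in case (b), contrary to $F_\sigma(u)\le1$. The $x$-side $A$ of a positive $y$-term or $z$-term contains $\sigma$, and so $\bar A\subset\bar H_\sigma$. ■

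**THEOREM 1.** *Given a wall tree in $X$, a function $\psi\in\Psi$, and a leaf $\sigma$, put $u_\sigma=(c_\sigma,c_\sigma,c_\sigma)$. There are a $C^\infty$ function $g$ and a number $\gamma>0$ such that, on $X^3$:*

(i) *$g=4F_\sigma$ wherever $F_\sigma\ge1$;*

(ii) *$g(u)\ge1+\gamma|u-u_\sigma|^2$, with equality when $|u-u_\sigma|\le\rho$;*

(iii) *$g$ is pseudo-$P$-convex.*

*Proof.* Define the smooth convex functions

$$Q(y)=M\big(|y-c_\sigma|^2,\ WP_{\bar H_\sigma}(y)\big),\qquad S(u)=|x-c_\sigma|^2+Q(y)+Q(z),$$

$$\Phi(u)=M\big(S(u),\ W'\theta(|x-c_\sigma|^2/\rho^2)\big),\qquad\text{where } W'=3+\max_{X^3}S .$$

Choose $\gamma>0$ with $\gamma\Phi\le1$ on $X^3$, and put

$$g=M(4F_\sigma,\ 3+\gamma\Phi).$$

Assertion (i) follows from (2.1). So does the inequality in (ii), since $\Phi\ge S\ge|u-u_\sigma|^2$.

Suppose $|u-u_\sigma|\le\rho$. Then $x,y,z$ all lie in $H_\sigma$, and hence only in sides containing $\sigma$. No term of $F_\sigma$ has $\sigma$ in all of its sides. For the cell terms this is the identity

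$$H_v\cap\bar H_{v+}\cap\bar H_{v-}=\emptyset .$$

So $F_\sigma(u)=0$. Also $\Phi(u)=S(u)=|u-u_\sigma|^2$, which gives equality in (ii).

To prove (iii), we first record what agreement implies. Suppose that the positive terms at $u$ agree in $y$ and $z$, and that

$$(y'-y)^T\nabla_yF_\sigma(u)\ge0,\qquad (z'-z)^T\nabla_zF_\sigma(u)\ge0.\tag{3.3}$$

A term that vanishes at $u$ has zero gradient there. Hence $\nabla_yF_\sigma(u)$ is a positive combination of the vectors $\nabla P_B(y)$, where $B$ runs over the $y$-sides of the positive terms. By agreement, each of these vectors satisfies $(y'-y)^T\nabla P_B(y)\ge0$. By convexity, $P_B(y')\ge P_B(y)$. The same holds for the $z$-sides.

Every positive term $R$ therefore satisfies $R(x',y',z')\ge R(x',y,z)$. Since $R$ is convex in $x$ and all other terms are nonnegative,

$$F_\sigma(u')\ge F_\sigma(u)+(x'-x)^T\nabla_xF_\sigma(u).\tag{3.4}$$

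This argument applies equally to any other pair of agreeing blocks.

Now let $u,u'\in X^3$ satisfy the three hypotheses of (1.1) for $g$. If $F_\sigma(u)>1$, then $\nabla g(u)=4\nabla F_\sigma(u)$. Lemma 4 and the appropriate form of (3.4) give

$$g(u')\ge4F_\sigma(u')\ge4F_\sigma(u)=g(u).$$

Suppose instead that $F_\sigma(u)\le1$, so that the positive terms agree in $y$ and $z$. The chain rule gives $\nabla g(u)=\alpha\nabla F_\sigma(u)+\beta\nabla\Phi(u)$ with $\alpha,\beta\ge0$. By convexity of $M$ and $\Phi$,

$$g(u')\ge g(u)+\alpha\big(F_\sigma(u')-F_\sigma(u)\big)+\beta(u'-u)^T\nabla\Phi(u).\tag{3.5}$$

We claim that $\nabla_yF_\sigma(u)$ and $\nabla_y\Phi(u)$ are nonnegative multiples of one vector. If $|x-c_\sigma|>2\rho$, then $\Phi$ depends only on $x$ near $u$, and there is nothing to prove. Otherwise, by Lemma 4, any $y$-side $B$ of a positive term is contained in $\bar H_\sigma$. If such a side exists, then $y$ lies in $\bar H_\sigma$, so $Q=WP_{\bar H_\sigma}-2$ near $y$. By Lemma 3, $\nabla P_B(y)$ is a positive multiple of $\nabla Q(y)$. Thus both vectors in the claim are nonnegative multiples of $\nabla Q(y)$.

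It follows that $\alpha\nabla_yF_\sigma(u)$ and $\beta\nabla_y\Phi(u)$ each have a nonnegative inner product with $y'-y$. The same is true in the block $z$. If $\alpha>0$, then (3.3) and hence (3.4) hold. Whether or not $\alpha>0$, inequality (3.5) now gives

$$g(u')\ge g(u)+(x'-x)^T\nabla_xg(u)\ge g(u).\qquad\blacksquare$$

## 4. LOWER BOUNDS FOR THREE BLOCKS

**THEOREM 2.** *For each $k\ge1$ there is a constant $c_k>0$, depending only on $k$, with the following property. If $X$ has a wall tree of depth $L$ and radius $\rho\le1$, then*

$$N_k(X^3,\ c_k\rho^k)\ge\lfloor2^L/3\rfloor .$$

*Proof.* We may assume $L\ge2$. We apply Lemma 2, indexed by the $J=2^L$ leaves, with

$$U_\sigma=\{u\in X^3:s_\sigma(x)\ge-1\}.$$

These sets are disjoint by (W1) and (W2). The affine functions $h_i$ are all the functions $s_v(x),s_v(y),s_v(z)$.

The derivatives of orders $1,\dots,k$ of $G(|u|^2)$ are bounded by a constant $b_k$ independent of the dimension, as one sees by restricting to lines. Put $c_k=1/(4b_k)$ and $\varepsilon=c_k\rho^k$. With $g$ from Theorem 1, define

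$$f_{\psi,\sigma}(u)=2\varepsilon\,G\big(|u-u_\sigma|^2/\rho^2\big)+\tau g(u),\qquad f_\psi=4\tau F .$$

There are finitely many pairs $(\psi,\sigma)$. We can therefore choose a single $\tau>0$ so that, on $X^3$, every $\tau g$ is less than $\varepsilon$ and has derivatives of orders $1,\dots,k$ bounded by $\frac12$. The first summand obeys the same derivative bound.

By Theorem 1(ii), $f_{\psi,\sigma}=\Gamma\circ g$ on $X^3$, where

$$\Gamma(t)=2\varepsilon\,G\Big(\frac{t-1}{\gamma\rho^2}\Big)+\tau t .$$

Since $\Gamma'>0$, property (1.1) passes from $g$ to $f_{\psi,\sigma}$. Thus $f_{\psi,\sigma}\in\mathcal F_k(X^3)$.

Condition (i) of Lemma 2 holds because $\delta,W,\tau$ do not depend on $\psi$. Condition (iii) holds because $f_{\psi,\sigma}(u_\sigma)<-\varepsilon$, whereas $f_{\psi,\sigma}>0$ outside $U_\sigma$.

It remains to check condition (ii). Suppose $|\psi(h_i(u))|>\delta$ for all $i$. Then, for each word $v$, one of $P_{H_v},P_{\bar H_v}$ is at least $7$ at $x$, and the same is true at $y$ and at $z$. Let $v$ be the longest word with $P_{H_v}(x)\ge7$; the empty word qualifies by (W1).

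If $v$ is a leaf, its leaf term is at least $5$. Otherwise $P_{\bar H_{v\pm}}(x)\ge7$. If $P_{H_{v+}}(y)\ge7$ or $P_{H_{v-}}(z)\ge7$, then a $y$-term or a $z$-term is at least $25$. If neither holds, then $C_v(u)\ge27$. In every case $F(u)>1$.

If also $u\notin U_\sigma$, then the leaf term of $\sigma$ and the first summand of $f_{\psi,\sigma}$ vanish near $u$. By Theorem 1(i), $f_{\psi,\sigma}=f_\psi$ on a relative neighborhood of $u$ in the convex body $X^3$. The two evaluations therefore coincide. ■

The cube has a deep wall tree of large radius, and this gives (1.2).

**COROLLARY 1.** *If $X=[-1,1]^n$, then $N_k\big(X^3,\ c_k(16n)^{-k}\big)\ge\lfloor2^n/3\rfloor$.*

*Proof.* For a word $v=(v_1,\dots,v_j)$ with $0\le j\le n$, put

$$s_v(x)=6n-3j-6n\sum_{i\le j}(1-v_ix_i).$$

On $X$ we have $s_\emptyset=6n$, $s_v\ge s_{v\pm}+3$, and $s_{v+}+s_{v-}\le-6$. This proves (W1) and (W2).

Let $c_\sigma=(1-\frac1{8n})\sigma$ and $\rho=\frac1{16n}$. The ball of radius $2\rho$ about $c_\sigma$ lies in $X$. On it $\sum_i(1-\sigma_ix_i)\le\frac14$, and so $s_\sigma\ge\frac32n>1$. Now apply Theorem 2 with $L=n$. ■

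**REMARK 1.** Corollary 1 holds for every $p\ge3$, since additional blocks can be ignored. If the cubes are scaled so that $X^3$ has diameter one, the radius becomes of order $n^{-3/2}$. Thus a dimension-free bound for $1$-Lipschitz functions of three blocks must be at least $\exp(c\,\varepsilon^{-2/3})$. For one block, $O(\varepsilon^{-2})$ evaluations suffice [10].

We next fix the domain and let $\varepsilon$ tend to zero.

**COROLLARY 2.** *For each $n\ge2$ there is a convex body $X\subset\mathbf R^n$ such that, for every $k\ge1$ and all sufficiently small $\varepsilon$,*

$$N_k(X^3,\varepsilon)\ge c_{n,k}\,\varepsilon^{-\beta_n/k},\qquad\beta_n=\frac{n-1}{4\log_2(10n)},\quad c_{n,k}>0 .$$

*Proof.* Put $m=n-1$ and $\lambda=1/(100m^2)$. Let $E$ be the set of points $q=\sum_{r\ge0}\lambda^rd^r$ with digits $d^r\in\{\pm1\}^m$. Let $X$ be the convex hull of $\{(q,|q|^2):q\in E\}$. It has interior points, because $E$ lies on no sphere or hyperplane. We identify affine functions on $\mathbf R^n$ with combinations of $1,q_1,\dots,q_m,|q|^2$. Linear inequalities between them need only be checked on $E$.

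Put $s_\emptyset=2$. A word $v$ of length $rm+i$, with $1\le i\le m$, specifies digits $d^0,\dots,d^{r-1}$ and further signs $e_1,\dots,e_i$. Define

$$t=\lambda^{-r}\Big(q-\sum_{j<r}\lambda^jd^j\Big),\qquad b_l=12m(1-e_lt_l)+|t|^2-m,\qquad s_v=12m-5i-\sum_{l\le i}b_l .$$

Call $q\in E$ *inner* if its first $r$ digits are the specified ones. For such $q$, each $t_l$ is within $2\lambda$ of the $l$th entry of the next digit. Hence $b_l$ is within $0.3/m$ of $0$ if $e_l$ equals this entry, and within $0.3/m$ of $24m$ otherwise. If $q$ is not inner, then $|t|\ge1/\lambda$ and $b_l\ge0.8|t|^2$.

These estimates give $s_{w+}+s_{w-}\le-9$ for every word $w$, which proves (W2). Let $v'$ be $v$ without its last sign. If $i\ge2$, then $s_{v'}-s_v=5+b_i\ge4$. If $i=1$ and $r\ge1$, we claim that $s_{v'}\ge\frac12s_v+2$. For inner $q$ this follows from $s_{v'}\ge7m-0.3$ and $s_v\le12m-4.7$. For other $q$, the vector $t$ belonging to $v'$ is $d^{r-1}+\lambda t$, and the claim follows from

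$$s_{v'}\ge7m-0.14|t|-10^{-4}|t|^2,\qquad s_v\le12m-5-0.8|t|^2,\qquad|t|\ge100 .$$

This proves (W1).

Take depth $L=Rm$. For a leaf $\sigma$, the function $s_\sigma$ is at least $6$ at some point of $X$. It is at least $-C\lambda^{-2R}$ throughout $X$, where $C$ depends only on $n$. Shrinking $X$ toward that point shows that (W3) holds with $\rho=c\lambda^{2R}$, where $c>0$ depends only on $n$. Choose the largest $R$ with $c_k\rho^k\ge\varepsilon$ and apply Theorem 2. ■

## 5. PSEUDO-$P$-CONVEX FUNCTIONS OF SCALAR BLOCKS

In this section $\mathcal C=[0,1]^p$ and each coordinate is a block. We need a second order sufficient condition, a relative of the first order criterion in [4, Theorem 2].

**LEMMA 5.** *Let $f$ be $C^2$. Suppose that $d^T\nabla^2f(u)d>0$ whenever $u\in\mathcal C$, $d\ne0$, and $d_j\,\partial_jf(u)=0$ for all $j$. Then $f$ is pseudo-$P$-convex on $\mathcal C$.*

*Proof.* On any closed box $D\subset\mathcal C$, each Kuhn-Tucker point satisfies the second order sufficient condition, and so is a strict local minimizer. We show that there is only one such point, by induction on the dimension of $D$. Dimension zero is trivial.

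Let $t$ be a coordinate that varies on $D$. Each slice on which $t$ is constant has a unique Kuhn-Tucker point $u(t)$, its minimizer. Then $u(t)$ is continuous, and by Danskin's theorem [2] the derivative of $\phi(t)=f(u(t))$ is $\partial_tf(u(t))$.

Two Kuhn-Tucker points of $D$ would give two strict local minima of $\phi$, and hence a local maximum $t_0$ between them. But then $u(t_0)$ is a Kuhn-Tucker point of $D$, so $t_0$ is a strict local minimum. This is a contradiction.

Under the hypotheses of (1.1), $u$ is a Kuhn-Tucker point of the box spanned by $u$ and $u'$. It is therefore the minimizer on that box. ■

**THEOREM 3.** *For fixed $p\ge2$ and $k\ge1$, $N_k([0,1]^p,\varepsilon)=\Theta(\varepsilon^{-(p-1)/k})$ as $\varepsilon\to0$. The upper bound is attained by a deterministic algorithm.*

*Proof.* (a) *The upper bound.* At stage $j$ we keep a list of dyadic cubes of side $2^{-j}$ whose union contains a minimizer. Evaluate $f$ at their centers. Give each center $c$ a type $e\in\{\pm1\}^p$ with $e_i\,\partial_if(c)\ge0$ for all $i$.

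Discard a cube, with center $c'$ of type $e$, if some center $c$ of the same type satisfies $e_i(c_i'-c_i)>0$ for all $i$. By (1.1), $f\ge f(c)$ on the whole discarded cube. The relation between $c$ and $c'$ is a strict partial order, so the remaining cubes still contain a minimizer.

At most one remaining center of type $e$ lies on each line of direction $e$. Hence at most $2^pp\,2^{j(p-1)}$ cubes remain. Subdivide them to obtain the next list.

Stop at the first stage with $(\sqrt p\,2^{-j})^k\le\varepsilon/2$. On each remaining cube, the Taylor polynomial of degree $k-1$ at the center is within $\varepsilon/2$ of $f$. Minimize these polynomials on their cubes, and return a point giving the least value. The number of evaluations is $O(2^{j(p-1)})=O(\varepsilon^{-(p-1)/k})$.

(b) *The lower bound.* Let $h(u)=\sum_ju_j-p/2$, and let $\Pi$ be the orthogonal projection onto $\{d:\sum_jd_j=0\}$. For small $\rho\le1$, choose $J=\Omega(\rho^{1-p})$ points $c_\sigma\in[\frac14,\frac34]^p$ with $h(c_\sigma)=0$ and mutual distances greater than $2\rho$. Put

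$$q(u)=|\Pi(u-c_\sigma)|^2/\rho^2,\qquad U_\sigma=\{u\in\mathcal C:q(u)\le1\}.$$

The sets $U_\sigma$ are disjoint. Take $\Psi,\delta$ as in Lemma 2, with the single affine function $h$. Put $\Lambda(t)=\sqrt{1+t^2}$ and

$$E(t)=\Lambda(\psi(t)/\rho),\qquad e(t)=\chi(\psi(t)/\delta),\qquad V=E(h)+\mu G(q)+\kappa\,e(h)\,q .$$

Here $\mu>0$ is a small absolute constant. The number $\kappa>0$ is chosen last, sufficiently small in terms of $\rho$ and $\Psi$.

We verify the hypothesis of Lemma 5 for $V$. Let $d\ne0$ be supported on the indices $j$ for which

$$0=\partial_jV=E'(h)+\kappa e'(h)q+b\,\partial_jq,\qquad\text{where } b=\mu G'(q)+\kappa e(h)\ge0 .\tag{5.1}$$

If $b=0$, then $e(h)=0$ and hence $e'(h)=0$. So $E'(h)=0$ and $\psi(h)=0$, which gives $e(h)=1$, a contradiction. Thus $b>0$, and $\partial_jq$ has a common value $\eta$ for these indices. It follows that

$$d^T\nabla^2V\,d=\big[E''+\mu G''\eta^2+\kappa(e''q+2e'\eta)\big]\Big(\sum_jd_j\Big)^2+\frac{2b}{\rho^2}|\Pi d|^2 .\tag{5.2}$$

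Wherever $G'(q)$ or $G''(q)$ is nonzero, we have $|\eta|\le2/\rho$. Since $\psi'\ge\frac34$, equation (5.1) gives $|\Lambda'(\psi/\rho)|\le\frac12$ for small $\mu$ and $\kappa$. Then $\Lambda''(\psi/\rho)\ge0.6$, and

$$E''=\Lambda''\psi'^2/\rho^2+\Lambda'\psi''/\rho\ \ge\ 0.2/\rho^2 .$$

The bracket in (5.2) is therefore positive for small $\mu$ and $\kappa$. Since $\sum_jd_j$ and $\Pi d$ cannot both vanish, (5.2) is positive. So $V$ is pseudo-$P$-convex.

The derivatives of $V$ of orders $1,\dots,k$ are $O(\rho^{-k})$. Hence $f_{\psi,\sigma}=a\rho^kV$ belongs to $\mathcal F_k(\mathcal C)$ for a constant $a=a(p,k)>0$. Put $f_\psi=a\rho^kE(h)$. Conditions (i) and (ii) of Lemma 2 follow directly from the definitions.

The cube contains a point with $q=0$ and $\psi(h)=0$, and there $V=1-\mu$. Outside $U_\sigma$ we have $V\ge1$. So condition (iii) holds with $\varepsilon=a\mu\rho^k/2$, and Lemma 2 gives $N_k=\Omega(\varepsilon^{-(p-1)/k})$. ■

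**REMARK 2.** By ignoring coordinates, Theorem 3 gives the lower bound $\Omega(\varepsilon^{-1/k})$ for two-block functions on cubes of any dimensions. We do not know whether two blocks admit an upper bound polynomial in the dimensions and in $1/\varepsilon$; the cell terms of Section 3 use all three blocks. Our bounds concern functions accessed by evaluations, with no quantitative lower bound on their slopes. They make no assertion about the explicitly given quadratic forms of [4].
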